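# Nesterov's Oracle Rate for Smooth Convex Programs with Nonlinear Constraints in an Arbitrary Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point problems for $\mathcal L(x,y)=f(x)+\Phi(x,y)-h(y)$, where $\Phi$ is affine in $y\in\mathbb R^m$ and, for $y\in\operatorname{dom}h$, convex with $L$-Lipschitz gradient in $x\in\mathbb R^n$. The closed convex functions $f$ and $h$ are known, $\operatorname{dom}f$ has Euclidean diameter at most $R$, and $\operatorname{dom}h$ is an *arbitrary* compact convex set. Only evaluations of $\Phi$ and its two partial gradients are counted. We give a deterministic method that reaches duality gap $\epsilon$ with $O(\sqrt{LR^2/\epsilon}+m\log^5(2m))$ evaluations. Neither the Lipschitz constant of $\nabla_y\Phi$ nor the shape of the dual domain enters the bound. For every full-dimensional dual domain and large $n$, a deterministic lower bound matches the first term up to an absolute constant and the second up to the logarithms. Under $\mu$-strong convexity in $x$, the method needs $O((\sqrt{L/\mu}+m\log^4(2m))\log(2+LR^2/\epsilon))$ evaluations, whereas the best earlier bound scales as $\sqrt{mL/\mu}$. The upper bounds apply to smooth convex programs that have a Lagrange multiplier and a nonlinear constraint in any closed convex cone. The auxiliary problems are convex but may be intractable for a general cone. For semidefinite constraints they are explicit log-determinant programs.

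## 1. Introduction

Let $f$ and $h$ be proper closed convex functions on $\mathbb R^n$ and $\mathbb R^m$. This paper concerns the saddle point (SP) problem

$$
\min_{x}\max_{y}\ \mathcal L(x,y):=f(x)+\Phi(x,y)-h(y),\qquad \Phi(x,y)=g(x)+\langle y,G(x)\rangle, \tag{1.1}
$$

where $\Phi(\cdot,y)$ is convex and $L$-smooth for each $y\in Y:=\operatorname{dom}h$. The main example is the Lagrangian of the conic program

$$
\min_x\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad G(x)\in-\mathcal K, \tag{1.2}
$$

where $\mathcal K\subset\mathbb R^m$ is a closed convex cone and $G$ is $\mathcal K$-convex.

An *oracle call* at $(x,y)\in\mathbb R^n\times Y$ returns $\Phi(x,y)$, $\nabla_x\Phi(x,y)$ and $\nabla_y\Phi(x,y)=G(x)$. This is the information used by first-order primal-dual methods. It contains one vector-Jacobian product, and the full Jacobian $J(x)\in\mathbb R^{m\times n}$ of $G$ costs $m+1$ calls.

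If an optimal multiplier were known, Nesterov's method would minimize the Lagrangian to accuracy $\epsilon$ in $O(\sqrt{LR^2/\epsilon})$ calls, where $R$ is the diameter of $\operatorname{dom}f$. We ask how many more calls (1.1) requires, and whether the answer depends on the cone.

**Related Work.** Hamedani and Aybat [8] introduced the accelerated primal-dual method (APD) for non-bilinear couplings and applied it to (1.2) with a general cone. For (1.1), APD needs $O(1/\epsilon)$ calls, or $O(1/\sqrt\epsilon)$ when $f$ is strongly convex. The constants involve the Lipschitz constant $L_{yx}$ of $G$. These orders match the lower bounds of Ouyang and Xu [16], which require $m$ to be at least proportional to the number of calls.

Two kinds of methods are faster beyond that range. Accelerated prox-linear methods [14, §2.3], [5, 19, 12] take $O(\sqrt{LR^2/\epsilon})$ iterations, each with a full Jacobian, and hence $O(m\sqrt{LR^2/\epsilon})$ calls. Lezane, Langer and Koolen [12] treat affine couplings over general compact convex sets in this way.

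The second kind runs a cutting-plane method in $y$. For scalar inequality constraints and a strongly convex objective with condition number $\kappa$, Xu [18] obtained $O(m\sqrt\kappa\log^3(1/\epsilon))$. Fomin and Gasnikov [6] recently lowered the factor $m\sqrt\kappa$ to $\sqrt{m\kappa}$. They count only oracle calls, as we do, and they allow any concave dependence on $y$. To our knowledge, theirs is also the best earlier dependence on $m$ for (1.1).

**Application.** Problem (1.2) includes nonlinear matrix inequalities such as $A(x)A(x)^\top\preceq C(x)$ with $A$ and $C$ affine. It also includes robust constraints that depend affinely on a parameter in an arbitrary compact convex uncertainty set. In these examples the entries of $G$ need not be convex. Counting calls is appropriate when derivatives come from reverse-mode differentiation or an adjoint equation, so that one product is much cheaper than the Jacobian.

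**Contribution.** We prove that

$$
O\big(\sqrt{LR^2/\epsilon}+m\log^5(2m)\big)
$$

calls suffice for (1.1) when $Y$ is any compact convex set and convexity and smoothness in $x$ hold on all of $\mathbb R^n$. The leading term is Nesterov's bound times an absolute constant. In the strongly convex case, $\sqrt{m\kappa}$ is replaced by $\sqrt\kappa+m\log^4(2m)$. A lower bound valid for each full-dimensional $Y$ shows that, when $L_{yx}$ is unrestricted and $n$ is large, the shape of $Y$ affects the deterministic complexity of the convex case by at most the logarithms.

A general $Y$ has no useful coordinates and may have no good proximal setup. We therefore let the dual player choose a probability distribution on $Y$ and reward the log-determinant of its covariance $\Sigma$. This has two effects.

1. An accelerated step needs the Jacobian only approximately, in a metric given by $\Sigma$.
2. A decrease of the regularized objective bounds both the change of $\Sigma$ and the squared *Frobenius* change of the Jacobian in that metric.

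The Jacobian can then be tracked by rank-one corrections. Their number is nearly linear in $m$ for each halving of the gap, however many steps the halving takes.

Several ingredients have precedents. The regularizer is the D-optimal design criterion [10], used as a smoothing term in the sense of [15]. Bounding a variance by a Bregman distance is standard in variance reduction [1]. The alternative between descent and a mirror step comes from [2]. Our corrections are projected Broyden updates [3, 7]. Charging failed steps to a Frobenius norm appears for a fixed matrix in [9], and reuse of old derivatives appears in [4]. Dyadic update schedules are used in robust interior-point methods [11].

**Organization of the Paper.** Section 2 gives the method and the main results, and Section 3 proves them. Section 4 treats (1.2), and Section 5 lists open questions. The appendix contains a standard adversary argument.

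## 2. The Primal-Dual Algorithm with Jacobian Tracking

Unmarked norms are Euclidean, and constants hidden in $O(\cdot)$ are absolute.

**Assumption 1.** The functions $f$ and $h$ are proper, closed, convex and known. The diameter of $\operatorname{dom}f$ is at most $R$, and $Y=\operatorname{dom}h$ is compact with nonempty interior. For every $y\in Y$, the function $\Phi(\cdot,y)$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient. The numbers $L,R>0$ are known.

If $Y$ has empty interior, one parametrizes its affine hull, which only lowers $m$. If $\operatorname{dom}f$ is unbounded, one may restrict $f$ to a ball known to contain a solution.

One call at $x$ determines the whole function $\Phi(x,\cdot)$. Two calls at interior points of $Y$ give $J(x)^\top v$ for any $v\in\mathbb R^m$. Computations with known data are exact and are not counted. We write

$$
P(x)=\max_y\mathcal L(x,y),\qquad Q(y)=\min_x\mathcal L(x,y),\qquad X=\operatorname{cl}\operatorname{dom}f,
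$$

$$
D_y(x',x)=\Phi(x',y)-\Phi(x,y)-\langle\nabla_x\Phi(x,y),x'-x\rangle,\qquad \omega(s)=\min\{s,s^2\}.
$$

For $y\in Y$, convexity and smoothness give [14, Theorem 2.1.5]

$$
\tfrac1{2L}\|\nabla_x\Phi(x',y)-\nabla_x\Phi(x,y)\|^2\le D_y(x',x)\le\tfrac L2\|x'-x\|^2. \tag{2.1}
$$

**Definition 2.1.** Let $\mathcal M$ be a compact convex set in a Euclidean space, with a linear map $w\mapsto y(w)$ onto $Y$. Let $\Omega:\mathcal M\to[-\infty,\infty)$ be concave, upper semicontinuous, and differentiable on the nonempty set $\mathcal M^\circ$ where it is finite. Put

$$
B(w',w)=\Omega(w)+\langle\nabla\Omega(w),w'-w\rangle-\Omega(w').
$$

For $\nu\ge m$, we call $\Omega$ a *$\nu$-regularizer* if there are known $m\times m$ matrices $\Sigma(w)\succ0$ such that, for all $w,w'\in\mathcal M^\circ$:

- **(a)** $B(w',w)\ge\omega\big(\|\Sigma(w)^{-1/2}(y(w')-y(w))\|\big)$;
- **(b)** $B(w',w)\ge\sum_i\min\{1,(\lambda_i-1)_+^2\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma(w')\Sigma(w)^{-1}$;
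- **(c)** $\|\Sigma(w)^{1/2}(J(x')-J(x))\|_F^2\le2L\,D_{y(w)}(x',x)$ for all $x,x'\in\mathbb R^n$;
- **(d)** $\Omega((w+w'')/2)\ge\Omega(w)-\nu$ for all $w''\in\mathcal M$.

Lemma 3.1 constructs a $3m$-regularizer for every $Y$. For a weight $\eta>0$, define

$$
\Psi^0(x,w)=\Phi(x,y(w))-h(y(w))+\eta\Omega(w),\qquad \Psi=f+\Psi^0,\qquad F(x)=\max_{w\in\mathcal M}\Psi(x,w).
$$

The function $F$ is closed, convex and bounded below. For $x\in\operatorname{dom}f$, fix a maximizer $w_x$ and set

$$
y_x=y(w_x),\qquad \Sigma_x=\Sigma(w_x),\qquad \|v\|_x=\|\Sigma_x^{-1/2}v\|.
$$

One call at $x$ determines $F(x)$ and $w_x$.

The method runs in phases. A phase has a target accuracy $\Delta$ and a radius $\varrho$, and uses

$$
\eta=\frac\Delta\nu,\quad N=\Big\lceil\max\Big\{4\nu,\ 6\varrho\sqrt{L/\Delta}\Big\}\Big\rceil,\quad \gamma=\frac{\Delta}{9N},\quad \sigma=\sqrt{\frac\gamma L},\quad r=\frac{N\sigma}2,\quad q=\lceil\log_2(37\nu)\rceil. \tag{2.2}
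$$

These choices give $N\ge4$, $\gamma\le\eta/36$ and $Nr^2\ge\varrho^2$.

A phase creates *checkpoints* $c_0,c_1,\ldots$ in $\operatorname{dom}f$. For $j\ge1$, let $p(j)$ be $j$ with its lowest nonzero binary digit cleared. Put $\mathcal P(j)=\{j,p(j),p(p(j)),\ldots\}\setminus\{0\}$ and $\mathcal P(0)=\emptyset$. With $E_i=J(c_i)-J(c_{p(i)})$, we have

$$
J(c_j)=J(c_0)+\sum_{i\in\mathcal P(j)}E_i.
$$

The method stores $J(c_0)$ and, for each $i\ge1$, the restriction of $E_i^\top$ to a subspace $V_i\subset\mathbb R^m$. Inserting a vector into $V_i$ costs four calls. Let $\Pi_i$ be the projection onto $V_i$ that is orthogonal for $\|\cdot\|_{c_i}$. When $c_j$ is the latest checkpoint, the Jacobian estimate $\tilde J$ is defined by

$$
\tilde J^\top=J(c_0)^\top+\sum_{i\in\mathcal P(j)}E_i^\top\Pi_i. \tag{2.3}
$$

**Algorithm 1: the tracker** ($c_j$ is the latest checkpoint).

- **Add**$(c_j)$. Set $V_j=\{0\}$. Let $S_j$ be the span of the eigenvectors of $\Sigma_{c_j}\Sigma_{c_{p(j)}}^{-1}$ with eigenvalue above $1+1/q$. Insert a basis of $S_j$ into $V_i$ for each $i\in\mathcal P(j)\setminus\{j\}$.
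- **Test**$(v)$. The test passes if $\|(J(c_j)-\tilde J)^\top v\|^2\le L\eta\|v\|_{c_j}^2$. Otherwise it fails, and $v$ is inserted into $V_i$ for each $i\in\mathcal P(j)$.

**Algorithm 2: Step**$(x,z)$, for $x\in\operatorname{dom}f$ and $z\in X$.

1. Put $u=x+\frac2N(z-x)$ and $\tilde g(y)=\nabla_x\Phi(x,y_x)+\tilde J^\top(y-y_x)$.
2. Find a saddle point $(d,w)$, minimizing over $\|d\|\le\sigma$ and maximizing over $w\in\mathcal M$, of
$$
\mathcal S(d,w)=2f\Big(\frac{u+x+d}2\Big)+\Psi^0(u,w)+\langle\tilde g(y(w)),d\rangle.
$$
Put $x^+=(u+x+d)/2$, $y=y(w)$ and $b=G(x+d)-G(x)-\tilde Jd$.
3. Run Test$(\Sigma_xb)$ and Test$(y-y_x)$. As soon as one fails, go back to line 1.
4. Take $s\in\partial f(x^+)$ with $\langle s+\tilde g(y),d\rangle=-\sigma\|s+\tilde g(y)\|$. Return $x^+$, $w$ and the affine function
$$
\ell(\cdot)=f(x^+)+\langle s,\cdot-x^+\rangle+\Psi^0(u,w)+\langle\nabla_x\Phi(u,y),\cdot-u\rangle.
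$$

Since $(u+x)/2\in X$, the term involving $f$ is finite for some $\|d\|<\sigma$. Both effective domains are bounded, so the saddle point exists [17, Corollary 37.6.1]. The subdifferential sum rule provides $s$.

**Algorithm 3: Settle**$(x',a)$, for $x',a\in\operatorname{dom}f$ with $F(a)\ge F(x')+2\gamma$.

1. Put $\theta=\gamma/(F(a)-F(x'))$ and $x=(1-\theta)x'+\theta a$.
2. If $F(x)\ge F(x')-\gamma$, return $x$. Otherwise set $x'\leftarrow x$ and go to line 1.

**Algorithm 4: Phase**$(x,\Delta,\varrho)$.

1. Set $c_0=z=x$ and $j=0$, and evaluate $J(c_0)$.
2. Compute $(x^+,w,\ell)=$ Step$(x,z)$.
3. *Descent*, if $F(x^+)\le F(x)-3\gamma$. Set $x\leftarrow$ Settle$(x^+,c_j)$. If now $F(x)\le F(c_j)-\eta/4$, increase $j$ by one, set $x\leftarrow$ Settle$(x,c_{p(j)})$ and $c_j=x$, and run Add$(c_j)$.
4. *Cut*, if the descent condition fails. If $\nabla\ell=0$, return $(x,w)$. Otherwise record $w$ with weight $\alpha=r/\|\nabla\ell\|$, and replace $z$ by the projection of $z-\alpha\nabla\ell$ onto $X$.
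5. After $N$ cuts, return $x$ and the weighted average of the recorded points $w$. Until then, go to line 2.

**Algorithm 5: the full method.**

1. Put $\Delta=LR^2/16$ and $\eta=\Delta/\nu$. Evaluate the Jacobian at some $x^0\in\operatorname{dom}f$. Let $x$ minimize the function $\hat F$ obtained from $F$ by replacing each $\Phi(\cdot,y)$ with its linearization at $x^0$.
2. Set $(x,w)\leftarrow$ Phase$(x,\Delta,\varrho)$, with $\varrho$ as in Theorem 2.2.
3. If $4\Delta\le\epsilon$, return $(\hat x,\hat y)=(x,y(w))$. Otherwise halve $\Delta$ and go to line 2.

**Theorem 2.2 (Main Result I).** *Let Assumption 1 hold and let $\epsilon>0$. Run Algorithm 5 with the regularizer of Lemma 3.1, or with any $\nu$-regularizer having $\nu=O(m)$. In both cases below, the output satisfies $P(\hat x)-Q(\hat y)\le\epsilon$.*

**(Part I.)** *With $\varrho=R$, the number of oracle calls is*

$$
O\Big(\sqrt{LR^2/\epsilon}+m\log^5(2m)\Big).
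$$

**(Part II.)** *Suppose $\mathcal L(\cdot,y)$ is $\mu$-strongly convex for all $y\in Y$, with $\mu>0$ known. With $\varrho=5\sqrt{\Delta/\mu}$, the number of oracle calls is*

$$
O\Big(\big(\sqrt{L/\mu}+m\log^4(2m)\big)\log(2+LR^2/\epsilon)\Big).
$$

**Theorem 2.3 (Main Result II).** *Fix any compact convex $Y\subset\mathbb R^m$ with nonempty interior, numbers $L,R,\epsilon>0$, and integers $k\ge0$ and $n\ge4k+2$. Let $h$ and $f$ be the indicators of $Y$ and of $\{\|x\|\le R/2\}$. Suppose a deterministic method makes at most $k$ calls and returns $\hat x$ with $P(\hat x)-\min P\le\epsilon$ for every coupling in (1.1) satisfying Assumption 1. Then*

$$
k\ge m/2\qquad\text{and}\qquad 2k+1\ge\sqrt{LR^2/(32\epsilon)}.
$$

**Remark 2.4.** Theorem 2.3 follows from the classical construction of [13, 16], and its first bound uses a large $L_{yx}$. Together, the theorems determine the deterministic complexity up to an absolute constant when $\sqrt{LR^2/\epsilon}$ exceeds a constant multiple of $m\log^5(2m)$.

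**Remark 2.5.** Theorem 2.2 makes no claim about arithmetic cost. For a general $Y$, the moment set of Lemma 3.1 can be computationally intractable. Proposition 4.2 avoids this set for semidefinite constraints.

## 3. Methodology

We first construct the regularizer and analyze the subroutines. We then bound the cost of one phase and sum over phases.

### 3.1. Auxiliary Results

Let $\phi(\lambda)=\lambda-1-\ln\lambda$. We use the elementary inequality

$$
4\phi(\lambda)\ge\omega(|\lambda-1|)\ge\min\{1,(\lambda-1)^2\}\qquad(\lambda>0). \tag{3.1}
$$

**Lemma 3.1.** *Let $\mathcal M=\operatorname{conv}\{(v,vv^\top):v\in Y\}$. For $w=(y,S)\in\mathcal M$, put*

$$
y(w)=y,\qquad \Sigma(w)=S-yy^\top,\qquad \Omega(w)=4\ln\det\Sigma(w).
$$

*Under Assumption 1, $\Omega$ is a $3m$-regularizer.*

*Proof.* Each $w$ comes from a finitely supported distribution $\pi$ on $Y$ with mean $y$ and covariance $\Sigma(w)$. Since $Y$ has interior points, $\mathcal M^\circ\ne\emptyset$. The identity
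$$\det\Sigma(w)=\det\begin{pmatrix}1&y^\top\\y&S\end{pmatrix}$$
shows that $\Omega$ is concave and upper semicontinuous.

Write $\Sigma=\Sigma(w)$ and $\Sigma'=\Sigma(w')$. The derivative of $\Sigma(\cdot)$ at $w$ in the direction $w'-w$ is $\Sigma'-\Sigma+(y'-y)(y'-y)^\top$. Therefore

$$
B(w',w)=4\|\Sigma^{-1/2}(y'-y)\|^2+4\sum_i\phi(\lambda_i).
$$

With (3.1), this gives (a) and (b).

For (c), note that $D_v(x',x)$ is affine in $v$. Averaging (2.1) over $v\sim\pi$ gives

$$
2L\,D_y(x',x)\ge\mathbb E_\pi\big\|\nabla g(x')-\nabla g(x)+(J(x')-J(x))^\top v\big\|^2\ge\|\Sigma^{1/2}(J(x')-J(x))\|_F^2,
$$

because the last expression is the total variance of the random vector in the middle.

Finally, $\Sigma((w+w'')/2)\succeq\frac12\Sigma(w)$. This gives (d), since $4m\ln2\le3m$. ∎

From now on, $\Omega$ is any $\nu$-regularizer. The function $\Psi(x,\cdot)$ is a concave function plus $\eta\Omega$. The optimality condition at $w_x$ therefore gives

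$$
F(x)-\Psi(x,w)\ge\eta B(w,w_x)\ge\eta\,\omega(\|y(w)-y_x\|_x)\qquad(w\in\mathcal M^\circ). \tag{3.2}
$$

We measure the joint change of the metric and the Jacobian by

$$
\delta(x,a)=B(w_x,w_a)+\frac1{2L\eta}\|\Sigma_x^{1/2}(J(x)-J(a))\|_F^2.
$$

**Lemma 3.2.** *Settle$(x',a)$ terminates. If it makes $k+1$ passes and returns $x$, then*

$$
F(x)\le F(x')+\gamma-k\gamma\qquad\text{and}\qquad \eta\,\delta(x,a)\le4\,(F(a)-F(x)).
$$

*Proof.* Each pass but the last lowers $F(x')$ by more than $\gamma$, and $F$ is bounded below. In each pass, convexity gives $F(x)\le(1-\theta)F(x')+\theta F(a)=F(x')+\gamma$. This proves termination and the first inequality.

Now let $x'$ and $\theta$ refer to the last pass. We have $F(x')\ge\Psi(x',w_x)$ and, by (3.2), $F(a)\ge\Psi(a,w_x)+\eta B(w_x,w_a)$. Also $F(x)=\Psi(x,w_x)$. Using the stopping rule, the convexity of $f$, and then (c), we get

$$
\begin{aligned}
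2\gamma&\ge(1-\theta)F(x')+\theta F(a)-F(x)\\
&\ge\theta\eta B(w_x,w_a)+(1-\theta)D_{y_x}(x',x)+\theta D_{y_x}(a,x)\ \ge\ \theta\eta\,\delta(x,a).
\end{aligned}
$$

Hence $\eta\,\delta(x,a)\le2(F(a)-F(x'))$. Finally,
$$F(a)-F(x)\ge F(a)-F(x')-\gamma\ge\tfrac12(F(a)-F(x')).\qquad∎$$

**Lemma 3.3.** *Suppose all checkpoint indices are below $2^q$ and $\sum_{j\ge1}\delta(c_j,c_{p(j)})\le\bar\delta$. Then at most $6q\bar\delta$ tests fail, and the tracker makes $O(q^3\bar\delta)$ insertions.*

*Proof.* Write $\delta_j=\delta(c_j,c_{p(j)})$, and note that $|\mathcal P(j)|\le q$. By (b), $\dim S_j\le q^2\delta_j$. All runs of Add therefore make at most $q^3\bar\delta$ insertions.

In coordinates where $\Sigma_{c_{p(j)}}=I$ and $\Sigma_{c_j}$ is diagonal, $S_j$ is a coordinate subspace. Deleting its coordinates shows that every $v$ has a representative $v'\in v+S_j$ with

$$
\|v'\|_{c_{p(j)}}^2\le(1+1/q)\|v\|_{c_j}^2.
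$$

Let $c_j$ be the latest checkpoint and let $i\in\mathcal P(j)$. By construction, $V_i$ contains $S_l$ for all $l\in\mathcal P(j)$ with $l>i$. Apply the last inequality along the path from $j$ to $i$. Since $(1+1/q)^q<3$, we obtain

$$
\|(I-\Pi_i)v\|_{c_i}^2\le3\|v\|_{c_j}^2. \tag{3.3}
$$

Define $U_i=\sum_e\|E_i^\top e\|^2$, where $e$ runs over an orthonormal basis of the orthogonal complement of $V_i$, both taken for $\|\cdot\|_{c_i}$. Initially $U_i=\|\Sigma_{c_i}^{1/2}E_i\|_F^2\le2L\eta\delta_i$, and insertions never increase $U_i$.

Inserting $v$ lowers $U_i$ by $\|E_i^\top v_i\|^2/\|v_i\|_{c_i}^2$, where $v_i=(I-\Pi_i)v$. The decrease is zero if $v_i=0$. By (2.3),
$$(J(c_j)-\tilde J)^\top v=\sum_{i\in\mathcal P(j)}E_i^\top v_i.$$
By (3.3) and Cauchy–Schwarz, a failed test thus lowers $\sum_iU_i$ by at least

$$
\frac{\sum_{i\in\mathcal P(j)}\|E_i^\top v_i\|^2}{3\|v\|_{c_j}^2}\ge\frac{\|(J(c_j)-\tilde J)^\top v\|^2}{3q\|v\|_{c_j}^2}>\frac{L\eta}{3q}.
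$$

The initial values of the $U_i$ sum to at most $2L\eta\bar\delta$. So at most $6q\bar\delta$ tests fail, and each causes at most $q$ insertions. ∎

**Lemma 3.4.** *Suppose $\delta(x,c)<1$ for the latest checkpoint $c$. If Step$(x,z)$ returns $(x^+,w,\ell)$, then $\ell\le\Psi(\cdot,w)$ and, with $t=1/N$,*

$$
F(x^+)\le(1-t)F(x)+t\,\ell(z)-\tfrac\sigma2\|\nabla\ell\|+6\gamma. \tag{3.4}
$$

*Proof.* The inequality $\ell\le\Psi(\cdot,w)$ follows from convexity. Consider the last attempt, in which both tests pass, and put $E=J(x)-\tilde J$. For all $y'$,

$$
\nabla_x\Phi(x,y')=\tilde g(y')+E^\top(y'-y_x).
$$

*Consequences of the tests.* From $\delta(x,c)<1$ and (b), we get $\Sigma_x\preceq2\Sigma_c$ and $\|\Sigma_x^{1/2}(J(x)-J(c))\|_F^2\le2L\eta$. Hence any $v$ that passes satisfies

$$
\|E^\top v\|\le\sqrt{L\eta}\,\|v\|_c+\sqrt{2L\eta}\,\|v\|_x\le\sqrt{8L\eta}\,\|v\|_x. \tag{3.5}
$$

We have $b-Ed=\int_0^1(J(x+\tau d)-J(x))d\,\mathrm d\tau$. By (c) and (2.1),
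$$\|\Sigma_x^{1/2}(b-Ed)\|\le L\sigma^2/2=\gamma/2.$$
The vector $v=\Sigma_xb$ passes, and $\|v\|_x=\|\Sigma_x^{1/2}b\|$. Thus

$$
\|\Sigma_x^{1/2}b\|^2=\langle E^\top v,d\rangle+\langle v,b-Ed\rangle\le\big(\sqrt{8\gamma\eta}+\gamma/2\big)\|\Sigma_x^{1/2}b\|.
$$

Since $\gamma\le\eta/36$ and $\sqrt8+\frac16<3$, it follows that

$$
\|\Sigma_x^{1/2}Ed\|\le\sqrt{8\gamma\eta}+\gamma\le3\sqrt{\gamma\eta}. \tag{3.6}
$$

We also use

$$
3\sqrt{\gamma\eta}\,\tau\le\tfrac\eta2\,\omega(\tau)+\tfrac92\gamma\qquad(\tau\ge0). \tag{3.7}
$$

For $\tau\le1$ this is Young's inequality. For $\tau\ge1$ it follows from $3\sqrt{\gamma\eta}\le\eta/2$.

*The value at $x^+$.* Let $w'\in\mathcal M^\circ$ and $y'=y(w')$. By smoothness, and then by (3.2), (3.6) and (3.7),

$$
\begin{aligned}
\Psi^0(x+d,w')&\le\Psi^0(x,w')+\langle\tilde g(y'),d\rangle+\langle y'-y_x,Ed\rangle+\gamma/2\\
&\le F(x)-f(x)+\langle\tilde g(y'),d\rangle+5\gamma.
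\end{aligned}
$$

The point $x^+$ is the midpoint of $u$ and $x+d$. Convexity and the saddle point property give

$$
2\Psi(x^+,w')\le F(x)-f(x)+\mathcal S(d,w')+5\gamma\le F(x)-f(x)+\mathcal S(d,w)+5\gamma.
$$

Let $\ell_f=f(x^+)+\langle s,\cdot-x^+\rangle$, which is a minorant of $f$. Then $2f(x^+)=\ell_f(u)+\ell_f(x)+\langle s,d\rangle$, so
$$\mathcal S(d,w)=\ell(u)+\ell_f(x)-\sigma\|s+\tilde g(y)\|.$$
Maximizing over $w'$ yields

$$
2F(x^+)\le F(x)+\ell(u)-\sigma\|s+\tilde g(y)\|+5\gamma. \tag{3.8}
$$

*The slope of $\ell$.* Write $\nabla\ell=s+\tilde g(y)+e_1+e_2$, where
$$e_1=E^\top(y-y_x),\qquad e_2=\nabla_x\Phi(u,y)-\nabla_x\Phi(x,y).$$
By (3.2) and (2.1),

$$
\Theta:=F(x)-\ell(x)\ge F(x)-\Psi(x,w)+D_y(x,u)\ge\eta\,\omega(\|y-y_x\|_x)+\tfrac1{2L}\|e_2\|^2.
$$

The vector $y-y_x$ passes, so (3.5) and (3.7) give $\sigma\|e_1\|\le\frac\eta2\omega(\|y-y_x\|_x)+\frac92\gamma$. Also $\sigma\|e_2\|\le\frac1{4L}\|e_2\|^2+\gamma$. Therefore

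$$
\sigma\|\nabla\ell\|\le\sigma\|s+\tilde g(y)\|+\tfrac12\Theta+\tfrac{11}2\gamma.
$$

Substitute this bound and $\ell(u)=(1-2t)(F(x)-\Theta)+2t\ell(z)$ into (3.8). The coefficient of $\Theta$ is $2t-\frac12\le0$. Dropping that term and dividing by two gives (3.4). ∎

The last lemma lets us change the weight. Show the dependence on $\eta$ by a subscript, and define

$$
\operatorname{Gap}_\eta(x,w)=F_\eta(x)-\min_{x'}\Psi_\eta(x',w)=F_\eta(x)-Q(y(w))-\eta\Omega(w).
$$

At weight zero we omit the term in $\Omega$, so that $\operatorname{Gap}_0(x,w)=P(x)-Q(y(w))$.

**Lemma 3.5.** *For $x\in\operatorname{dom}f$, $w\in\mathcal M^\circ$ and $0\le\eta'\le\eta$,*

$$
\operatorname{Gap}_{\eta'}(x,w)\le2\operatorname{Gap}_\eta(x,w)+2\nu\eta.
$$

*Proof.* Let $w'$ maximize $\Psi_{\eta'}(x,\cdot)$, and put $\bar w=(w+w')/2$. Apply (d) to $w$ and, if $\eta'>0$, also to $w'$. This gives

$$
2\eta\Omega(\bar w)\ge(2\eta-\eta')\Omega(w)+\eta'\Omega(w')-2\nu\eta.
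$$

Since $\mathcal L(x,\cdot)$ is concave and $\mathcal L(x,y(w))\ge Q(y(w))$,

$$
2F_\eta(x)\ge2\Psi_\eta(x,\bar w)\ge Q(y(w))+(2\eta-\eta')\Omega(w)+F_{\eta'}(x)-2\nu\eta.
$$

Rearranging proves the claim. ∎

### 3.2. Proof of Theorem 2.2

**Proposition 3.6.** *If $F(c_0)-\min F\le8\Delta$, then Phase$(c_0,\Delta,\varrho)$ makes*
$$O\big(\varrho\sqrt{L/\Delta}+\nu\log^4(2\nu)\big)$$
*calls. Its output $(\bar x,\bar w)$ satisfies*

$$
\Psi(x',\bar w)\ge F(\bar x)-\Delta\qquad\text{whenever }\|x'-c_0\|\le\varrho. \tag{3.9}
$$

*Proof.* *Invariants.* We claim that $F(x)$ does not increase from one iteration to the next, and that $\delta(x,c_j)<1$ at each call of Step. At the start $x=c_0$, and cuts do not change $x$.

In a descent iteration, the first call of Settle is legitimate because $F(c_j)\ge F(x)\ge F(x^+)+3\gamma$. The second is legitimate because checkpoint values decrease and $\eta/4\ge2\gamma$. By Lemma 3.2, a descent iteration with $k$ non-final passes of Settle lowers $F(x)$ by at least $(k+1)\gamma$.

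After the iteration, either $x$ is the new checkpoint or $F(c_j)-F(x)<\eta/4$. In the second case Lemma 3.2 gives $\delta(x,c_j)<1$. This proves the claim.

*Cost.* The total decrease of $F$ is at most $8\Delta=72N\gamma$. There are at most $N$ cuts, so there are $O(N)$ iterations and $O(N)$ passes of Settle.

Successive checkpoints satisfy $F(c_{j-1})-F(c_j)\ge\eta/4-\gamma\ge2\eta/9$. All indices are therefore at most $36\nu<2^q$.

The intervals $(p(j),j]$ have at most $q$ different lengths, and intervals of equal length are disjoint. Lemma 3.2 and telescoping give

$$
\sum_j\delta(c_j,c_{p(j)})\le\frac4\eta\sum_j\big(F(c_{p(j)})-F(c_j)\big)\le\frac4\eta\cdot q\cdot8\Delta=32q\nu.
$$

These bounds hold at every moment of the run. By Lemma 3.3, there are $O(q^2\nu)$ failed tests and $O(q^4\nu)$ insertions. In particular, every call of Step terminates. An attempt in Step, a pass of Settle and an insertion each cost $O(1)$ calls, and $J(c_0)$ costs $m+1$. The total is $O(N+q^4\nu)$, which is the stated bound.

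*Accuracy.* At a cut we have $F(x^+)>F(x)-3\gamma$. By (3.4) and $F(x)\ge F(\bar x)$,

$$
\ell(z)\ge F(x)-9N\gamma+\tfrac{N\sigma}2\|\nabla\ell\|\ge F(\bar x)-\Delta+r\|\nabla\ell\|.
$$

If $\nabla\ell=0$, this proves (3.9). Otherwise index the cuts by $k=1,\dots,N$. For $x'\in X$,

$$
\begin{aligned}
\|z_{k+1}-x'\|^2&\le\|z_k-x'\|^2-2\alpha_k(\ell_k(z_k)-\ell_k(x'))+r^2\\
&\le\|z_k-x'\|^2-r^2+2\alpha_k\big(\ell_k(x')-F(\bar x)+\Delta\big).
\end{aligned}
$$

Sum over $k$, using $z_1=c_0$ and $Nr^2\ge\varrho^2$. If $\|x'-c_0\|\le\varrho$, we obtain
$$\sum_k\alpha_k\big(\ell_k(x')-F(\bar x)+\Delta\big)\ge0.$$
Now (3.9) follows from $\ell_k\le\Psi(\cdot,w_k)$ and concavity in $w$. For $x'\notin X$ it is trivial. ∎

*Proof of Theorem 2.2.* We first show that a phase started with $F(c_0)-\min F\le8\Delta$ ends with $\operatorname{Gap}_\eta(\bar x,\bar w)\le\Delta$.

In Part I this is (3.9), since the ball contains $\operatorname{dom}f$. In Part II, let $\tilde x$ minimize $\Psi(\cdot,\bar w)$ over the ball. Strong convexity and (3.9) give

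$$
\tfrac\mu2\|\tilde x-c_0\|^2\le\Psi(c_0,\bar w)-\Psi(\tilde x,\bar w)\le F(c_0)-F(\bar x)+\Delta\le9\Delta.
$$

So $\tilde x$ lies in the interior of the ball and is a global minimizer. Again (3.9) gives the bound on the gap.

By Lemma 3.5, both $\operatorname{Gap}_{\eta/2}(\bar x,\bar w)$ and $\operatorname{Gap}_0(\bar x,\bar w)$ are at most $4\Delta$. The first bound gives $F_{\eta/2}(\bar x)-\min F_{\eta/2}\le8(\Delta/2)$, which is the hypothesis for the next phase. The second justifies the stopping rule. The first phase satisfies the hypothesis because $\hat F\le F\le\hat F+LR^2/2$ on $\operatorname{dom}f$.

There are $O(\log(2+LR^2/\epsilon))$ phases. In Part II, $\varrho\sqrt{L/\Delta}=5\sqrt{L/\mu}$, so Proposition 3.6 gives the stated count.

In Part I, put $K=\sqrt{LR^2/\epsilon}$ and $M=m\log_2^4(2m)$. The terms $R\sqrt{L/\Delta}$ form a geometric series with sum $O(1+K)$. The total is therefore $O(K+M\ln(2+K))$. Since $M\ln(2+K)\le M\ln M+2+K$, this is $O(K+m\log^5(2m))$. ∎

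### 3.3. Proof of Theorem 2.3

Suppose $m\ge2k+1$, and let $Y$ contain the ball of radius $a>0$ about $y^\circ$. Consider

$$
\Phi(x,y)=\beta\langle y-y^\circ,Ax-b\rangle,\qquad \beta=\frac{4\epsilon(k+1)}{aR}.
$$

This coupling satisfies Assumption 1, and each oracle call is simulated by one query of Lemma A.1. Apply that lemma with $T=k+1$ and $m'=m$. We obtain $\min P=0$ and $P(\hat x)\ge\beta a\|A\hat x-b\|\ge2\epsilon$, a contradiction. Hence $m\le2k$.

For the second bound, take $\Phi(x,y)=\frac L8\|Ax-b\|^2$, which is $L$-smooth when $\|A\|\le2$. Each call is simulated by two queries. Lemma A.1 with $T=2k+1$ and $m'=2T-1$ gives $\epsilon\ge LR^2/(32T^2)$. ∎

## 4. Application to Conic Programs

Fix any norm $|\cdot|$ on the multipliers, and let $\mathcal K^*\ne\{0\}$ be the dual cone. Let $\operatorname{viol}(x)$ be the distance from $G(x)$ to $-\mathcal K$ in the dual norm. Equivalently,

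$$
\operatorname{viol}(x)=\max\{\langle y,G(x)\rangle:\ y\in\mathcal K^*,\ |y|\le1\}.
$$

**Assumption 2.** The function $f$ is as in Assumption 1, and $g$ is convex and $L_g$-smooth on $\mathbb R^n$. For each $y\in\mathcal K^*$, the function $\langle y,G(\cdot)\rangle$ is convex and $L_G|y|$-smooth on $\mathbb R^n$. The constants are known and $L_g+L_G>0$. Problem (1.2) has a solution, with value $\varphi^*$, and a Lagrange multiplier $y^*\in\mathcal K^*$.

We do not assume that $G$ is Lipschitz or that the set of multipliers is bounded.

### 4.1. With a known bound on a multiplier

**Corollary 4.1.** *Let Assumption 2 hold, and let $\beta\ge|y^*|+1$ be given. One can find $\hat x$ with $\varphi(\hat x)-\varphi^*\le\epsilon$ and $\operatorname{viol}(\hat x)\le\epsilon$ using*

$$
O\Big(\sqrt{(L_g+\beta L_G)R^2/\epsilon}+m\log^5(2m)\Big)
$$

*calls. If $\varphi$ is $\mu$-strongly convex with $\mu>0$ known, the bound of Theorem 2.2, Part II, holds with $L=L_g+\beta L_G$.*

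*Proof.* Let $h$ be the indicator of $\{y\in\mathcal K^*:|y|\le\beta\}$. Then $P=\varphi+\beta\operatorname{viol}$, and Theorem 2.2 gives

$$
\varphi(\hat x)+\beta\operatorname{viol}(\hat x)\le\varphi^*+\epsilon. \tag{4.1}
$$

The multiplier gives $\varphi(\hat x)+|y^*|\operatorname{viol}(\hat x)\ge\varphi^*$. Subtracting, we get $(\beta-|y^*|)\operatorname{viol}(\hat x)\le\epsilon$. ∎

For semidefinite constraints, the usual barrier can replace the moment set. Identify $\mathbb R^m$ with the block-diagonal symmetric matrices with block sizes $d_l$, so that $m=\sum_ld_l(d_l+1)/2$. Let $\mathcal K$ be the positive semidefinite cone and $|\cdot|$ the trace norm. After rescaling $G$ by $\beta$, the dual domain is $Y=\{y\succeq0:\operatorname{tr}y\le1\}$.

**Proposition 4.2.** *In this setting, under Assumption 2, take $\mathcal M=Y$ and*

$$
\Omega(y)=36\sum_ld_l\ln\det y_l,\qquad \Sigma(y)[A]=\tfrac23\,yAy.
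$$

*Then $\Omega$ is a $50m$-regularizer.*

*Proof.* Let $\tau_{l,i}$ be the eigenvalues of $y_l'y_l^{-1}$. By (3.1),

$$
B(y',y)=36\sum_{l,i}d_l\,\phi(\tau_{l,i})\ge9\sum_{l,i}d_l\,\omega(|\tau_{l,i}-1|).
$$

The squared norm in (a) equals $\frac32\sum_{l,i}(\tau_{l,i}-1)^2$. The function $s\mapsto\omega(\sqrt s)$ is concave and vanishes at zero, so it is subadditive. This proves (a).

The eigenvalues in (b) are $\tau_{l,i}\tau_{l,j}$ with $i\le j$. If $\tau$ is the larger factor, the corresponding term is at most $\min\{1,(\tau^2-1)_+^2\}\le9\,\omega(|\tau-1|)$. Each eigenvalue of block $l$ is charged at most $d_l$ times, which proves (b).

Property (d) holds because $36\ln2\sum_ld_l^2\le50m$.

For (c), let $A_1,\dots,A_n$ be the columns of $J(x')-J(x)$, viewed as matrices. Put $H=G(x')-G(x)-J(x)(x'-x)\succeq0$. For any vector $\xi$, the function $\xi^\top G(\cdot)\xi$ is convex and $L\|\xi\|^2$-smooth. As in (2.1),

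$$
\sum_k(\xi^\top A_k\xi)^2\le2L\|\xi\|^2\,\xi^\top H\xi.
$$

Let $\xi$ be centered Gaussian with covariance $y$. Then $\mathbb E(\xi^\top A\xi)^2\ge2\operatorname{tr}(yAyA)$ and

$$
\mathbb E\big[\|\xi\|^2\xi^\top H\xi\big]=\operatorname{tr}(y)\operatorname{tr}(yH)+2\operatorname{tr}(y^2H)\le3\operatorname{tr}(yH).
$$

Hence $\frac23\sum_k\operatorname{tr}(yA_kyA_k)\le2L\operatorname{tr}(yH)\le2L\,D_y(x',x)$, where the last step uses the convexity of $g$. ∎

### 4.2. Without a known bound on a multiplier

**Corollary 4.3.** *Under Assumption 2, and without any knowledge of $y^*$, one can find $\hat x$ with $\varphi(\hat x)-\varphi^*\le\epsilon$ and $\operatorname{viol}(\hat x)\le\epsilon$ using*

$$
O\Big(\Big(\sqrt{\big(L_g+(1+|y^*|)L_G\big)R^2/\epsilon}+m\log^5(2m)\Big)\log(2+|y^*|)\Big)
$$

*calls.*

*Proof.* Run the method of Corollary 4.1 with $\beta=1,2,4,\ldots$, and stop when $\operatorname{viol}(\hat x)\le\epsilon$. Checking this costs one call. Inequality (4.1) holds for every $\beta$, so $\varphi(\hat x)\le\varphi^*+\epsilon$ at termination. The procedure stops no later than the first $\beta\ge|y^*|+1$. ∎

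## 5. Concluding remarks and open questions

Under Assumption 1, with $L_{yx}$ unrestricted and $n$ large, the deterministic oracle complexity of (1.1) is that of smooth convex minimization plus a term nearly linear in $m$. This holds for every dual domain. We have not run numerical experiments, and the constants have not been optimized.

Three questions remain open here:

1. Can the logarithms in the additive term be removed?
2. In the strongly convex case, must $m$ be multiplied by $\log(1/\epsilon)$?
3. Can the same number of calls be attained in polynomial time when the cone is given by a separation oracle?

## Appendix

The following is a version of the adversary argument in [13, 16].

**Lemma A.1.** *Let $T\ge1$, $n\ge2T$ and $m'\ge2T-1$. Suppose a deterministic procedure makes at most $T-1$ queries $(x,v)\mapsto(Ax-b,A^\top v)$ and outputs $\hat x$. Then there are $A\in\mathbb R^{m'\times n}$ and $b\in\mathbb R^{m'}$ such that $\|A\|\le2$, the system $Ax=b$ has a solution of norm $R/2$, and $\|A\hat x-b\|\ge R/(2T)$.*

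*Proof.* We may assume that there are exactly $T-1$ queries $(x_t,v_t)$. Put $x_T=\hat x$. We construct orthonormal systems $\xi_1,\dots,\xi_T\in\mathbb R^{m'}$ and $\zeta_1,\dots,\zeta_T\in\mathbb R^n$. With $\xi_{T+1}=0$, set

$$
A=\sum_{j=1}^T(\xi_j-\xi_{j+1})\zeta_j^\top,\qquad b=\frac{R}{2\sqrt T}\,\xi_1.
$$

Fix $\xi_1$ arbitrarily. On receiving $x_t$, choose $\zeta_t$ orthogonal to $\zeta_1,\dots,\zeta_{t-1},x_1,\dots,x_t$. If $t<T$, also choose $\xi_{t+1}$ orthogonal to $\xi_1,\dots,\xi_t,v_1,\dots,v_t$. The dimensions allow both choices. The answer to query $t$ involves only vectors already chosen, so the construction is consistent.

Clearly $\|A\|\le2$, and $x^*=\frac R{2\sqrt T}\sum_j\zeta_j$ solves $Ax=b$. Since $\zeta_T\perp\hat x$,

$$
\Big\langle\sum_j\xi_j,\ A\hat x-b\Big\rangle=-\frac R{2\sqrt T}.
$$

As $\|\sum_j\xi_j\|=\sqrt T$, the bound follows. ∎
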